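\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\V}{\mathcal V}
\newcommand{\Nb}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\fcfm}{\mathrm{FCFM}}

\begin{document}

\title[Matching models and random walks of finite energy]{Stability and delays of matching models with arbitrary classes, and random walks of finite energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stochastic matching models in which the classes of the items are IID in an arbitrary measurable space, and pairs of items are compatible independently, with a probability depending on their classes. Hall's condition then no longer suffices for stability. We prove that the model can be stabilized if and only if the arrival measure is reversible for a random walk on the edges that has finite energy and no eigenvalue $-1$. Equivalently, the strict Hall condition holds and the inverse of the degree is integrable. In that case, First Come, First Matched is positive recurrent. Its mean queue length is at most $8$ times the energy of any such walk divided by its spectral gap at $-1$, whatever the number of classes, and its matching rates minimize the energy up to a universal factor. We prove analogous results for the bipartite model with independent sequences of customers and servers.
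\end{abstract}

\maketitle

\section{Introduction}

In kidney exchanges, housing programs and sharing platforms, each participant waits until a compatible partner is available, and then both leave. The bipartite matching model of \cite{CKW09,AW12} and the general matching model of \cite{MM16} describe such systems by a finite graph of classes and an arrival measure on its nodes. Their stability is governed by a strict Hall condition: an independent set of classes must receive fewer arrivals than its neighborhood. The policy First Come, First Matched (FCFM) is stable under that condition. This was obtained from a product form for its steady state, see \cite{AW12,ABMW18} for bipartite models, \cite{MBM21,Com22} for general graphs and \cite{BMMR21} for graphs with self-loops.

Begeot, Marcovici and Moyal \cite{BMM21} identified the stabilizing measures of a finite graph with the measures induced by positive weights on its edges, and hence with invariant measures of reversible random walks (see also \cite{CMVB}). They proposed to explore this correspondence further. Three questions arise from it. Does it survive when the classes are not finitely many, as when a class is a location or a level of sensitization? What does a given walk tell us about the length of the queue? And which walk do the matching rates of FCFM define, when there are many?

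To our knowledge, the existing stability criteria for these models assume finitely many classes. This includes their extensions to hypergraphs \cite{Mat26,NB26} and to random compatibilities \cite{SJM23}, where policies of max-weight type are used. As for queue lengths, the exact formulas for FCFM involve sums over all independent sets \cite{Com22}. The bounds of \cite{KAG25,KQYY}, for other policies, have the form of a polynomial in the number of classes divided by a stability margin. The homogeneous model, in which all pairs are compatible with the same small probability, is analyzed in \cite{AAGK17}. Finally, the bipartite FCFM rates have been approximated by Ohm's law \cite{FK18} and by a quadratic program \cite{ACG22}, but we know of no guarantee for these approximations on general graphs.

We answer the three questions for IID arrivals in an arbitrary space of classes, with compatibilities that are independent given the classes. The answers involve one quantity, the \emph{energy} of a walk. On a graph, the energy of the transition matrix $P$ is $\operatorname{tr}P^2$. For the general model, we prove the following.
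\begin{enumerate}
\item[(a)] The model can be stabilized, even with knowledge of the future, exactly when the arrival measure is reversible for a walk on the edges with finite energy and no eigenvalue $-1$. This amounts to the strict Hall condition together with the integrability of the inverse degree. FCFM is then positive recurrent, so it has a maximal stability region on every space of classes.
\item[(b)] Each such walk bounds the mean queue length of FCFM by $8$ times the ratio of its energy to its spectral gap. Conversely, no policy has a mean queue length below one eighth of the least energy.
\item[(c)] When FCFM is stable, its matching rates minimize the energy up to a universal factor. This is an approximate Thomson principle.
\end{enumerate}
Points (b) and (c) appear to be new for finite graphs as well. All three have counterparts in the bipartite model.

The proofs do not use a product form. We put a test item behind the queue, and show that the energy of its matching rates is controlled by their scalar product with the weights of \emph{any} walk. Inserting a test item and exploiting the symmetry between two partners are familiar devices in the analysis of the Ranking algorithm, see e.g.\ \cite{KMT11}. Obtaining weights from duality, or from matching rates, follows the approach of \cite{BMM21}. Duality for fractional matchings in graphons was developed in \cite{HHP,DH}.

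Section \ref{sec:prelim} sets up the models. Section \ref{sec:results} states the results in the general, bipartite and asymmetric cases, and Sections \ref{sec:p1} to \ref{sec:p4} prove them. Section \ref{sec:sharp} contains examples and discusses sharpness.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notations}
Throughout, $(\V,\mu)$ is a finite measure space, whose points are called \emph{classes}. Sets and functions are measurable, and sets are identified when they differ by a null set. We write $\mu(f)=\int f\,d\mu$, and $\iint F$ for the integral of $F$ against $\mu\otimes\mu$. The scalar product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We set $t^\pm=\max(\pm t,0)$ and $0/0=0$.

\subsection{Compatibility kernels}
A \emph{compatibility kernel} is a symmetric function $W:\V^2\to[0,1]$. We consider two settings.
\begin{itemize}
\item In the \emph{general setting}, $\mu(\V)=1$.
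\item In the \emph{bipartite setting}, $\V$ is the disjoint union of $\V_1$ (customers) and $\V_2$ (servers), $\mu(\V_1)=\mu(\V_2)=1$, and $W=0$ on $\V_1^2\cup\V_2^2$.
\end{itemize}
The \emph{degree} of a class and the \emph{neighborhood} of a set are
\[
d(x)=\int W(x,y)\mu(dy)\in[0,1],\qquad
\Nb(U)=\Big\{y:\int_U W(x,y)\mu(dx)>0\Big\}.
\]
A set $I$ is \emph{independent} if $W=0$ a.e.\ on $I^2$. We denote by $L^2_W$ the Hilbert space with norm $\|F\|_W^2=\iint WF^2$. A property holds $W$-a.e.\ if it holds a.e.\ on $\{W>0\}$. The multigraphs of \cite{BMM21} correspond to a finite $\V$ and a $\{0,1\}$-valued $W$.

\subsection{Weights and random walks}
A \emph{family of weights} is a symmetric function $\alpha\ge0$ on $\V^2$ that vanishes on $\{W=0\}$ and satisfies
\[
\int\alpha(x,y)\mu(dy)=1\quad\text{for a.e. }x .
\]
The random walk $P(x,dy)=\alpha(x,y)\mu(dy)$ is then reversible for $\mu$, and $P$ is a self-adjoint contraction of $L^2(\mu)$. Its \emph{energy} is
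\[
H(\alpha)=\iint\frac{\alpha^2}{W}.
\]
On a countable graph, the edge weights in the sense of \cite{BMM21} are $\omega_{i,j}=\alpha(i,j)\mu(i)\mu(j)$, and
\begin{equation}\label{eq:trace}
H(\alpha)=\sum_{i,j}\frac{\omega_{i,j}^2}{\mu(i)\mu(j)}=\operatorname{tr}P^2\le|\V| .
\end{equation}

Let $\mathcal L=L^2(\mu)$ in the general setting. In the bipartite setting, let $\mathcal L$ be the $P$-invariant subspace of functions with zero integral on each side. The \emph{spectral gap} $\gamma(\alpha)$ is the largest $\gamma\in[0,1]$ such that
\[
\langle f,Pf\rangle\ge-(1-\gamma)\|f\|^2,\qquad f\in\mathcal L .
\]
In the bipartite setting, changing the sign of $f$ on $\V_2$ shows that $P$ has norm $1-\gamma(\alpha)$ on $\mathcal L$, so $\gamma(\alpha)$ is the usual gap below the eigenvalue $1$. If $H(\alpha)<\infty$, then $P$ is Hilbert--Schmidt, hence compact. In that case, $\gamma(\alpha)>0$ if and only if $Pf=-f$ has no non-zero solution in $\mathcal L$.

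For $a,b:\V\to[0,1]$, define
\begin{align*}
\Gamma_\alpha(a,b)&=\iint\alpha(x,y)\big[b(x)(1-a(y))+(1-b(x))a(y)\big]\\
&=\mu(a+b)-2\langle b,Pa\rangle,\\
\kappa(\alpha)&=\inf\Big\{\frac{\Gamma_\alpha(a,b)}{\mu(a+b)}\ :\ a+b\le1,\ 0<\mu(a+b)\le1\Big\}.
\end{align*}
The constant $\kappa$ is a fractional version of Trevisan's bipartiteness ratio \cite{Tre12} in the general setting, and of the conductance in the bipartite setting. In the latter, we have
\[
\Gamma_\alpha(a,b)=\Gamma_\alpha(a\one_{\V_2},b\one_{\V_1})+\Gamma_\alpha(b\one_{\V_2},a\one_{\V_1}).
\]
So the infimum can be restricted to pairs with $a$ carried by $\V_2$ and $b$ by $\V_1$, and we always do so.

\begin{lemma}\label{lem:basic}
Every family of weights satisfies $H(\alpha)\ge\mu(1/d)$ and $\kappa(\alpha)\ge\gamma(\alpha)/2$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $1\le d(x)\int(\alpha^2/W)(x,y)\mu(dy)$ for a.e.\ $x$, which gives the first claim. Take $(a,b)$ as in the definition of $\kappa$, and set $\theta=\mu(a+b)$ and $\gamma=\gamma(\alpha)$. In the general setting, $\|a\pm b\|^2\le\theta$ gives
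\[
4\langle b,Pa\rangle=\langle a+b,P(a+b)\rangle-\langle a-b,P(a-b)\rangle\le(2-\gamma)\theta,
\]
so $\Gamma_\alpha(a,b)\ge\gamma\theta/2$. In the bipartite setting, let $s=\mu(a)$ and $t=\mu(b)$. Centering $a$ and $b$ on their sides, we get
\[
2\langle b,Pa\rangle\le2st+2(1-\gamma)\sqrt{s(1-s)t(1-t)}\le 2st+(1-\gamma)(\theta-2st).
\]
Hence $\Gamma_\alpha(a,b)\ge\gamma(\theta-2st)\ge\gamma\theta/2$.
\end{proof}

\subsection{The matching models}
The system is initially empty. In the \emph{general model}, one item with class of law $\mu$ arrives at each time $n\ge1$. In the \emph{bipartite model}, one customer and one server arrive at each time, with classes of laws $\mu|_{\V_1}$ and $\mu|_{\V_2}$. All these classes are independent. Given the classes, two items of classes $x$ and $y$ are compatible with probability $W(x,y)$, independently over pairs.

A \emph{policy} $\Phi$ is any random set of disjoint compatible pairs of items. It may depend on the whole input, including the future, and on extra randomness. A pair leaves when its later member arrives. Let $Q_n$ be the number of items waiting after time $n$, with $Q_0=0$. The policy is \emph{stable} if the sequence $(Q_n)$ is tight. We set
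\[
L(\Phi)=\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\E Q_n,\qquad L_*=\inf_\Phi L(\Phi).
\]
The \emph{matching rates up to time $N$} are given by the density $\alpha_N$ such that
\[
\iint F\alpha_N=\frac1N\,\E\sum F(\text{class of }i,\text{class of }j)\quad\text{for all bounded }F,
\]
the sum being over the ordered matched pairs $(i,j)$ of items arrived by time $N$.

Under FCFM, an incoming item takes the oldest compatible waiting item, if there is one. In the bipartite model, two simultaneous items that both fail to do so are matched together if they are compatible. The word formed by the classes of the waiting items, oldest first, is a Markov chain. We call FCFM \emph{positive recurrent} if the return time of this chain to the empty word has finite mean. Renewal theory then shows that FCFM is stable and that $L(\fcfm)$ is its stationary mean queue length. It also shows that $\iint F\alpha_N\to\iint F\alpha^{\fcfm}$ for all bounded $F$, where $\alpha^{\fcfm}$ is a family of weights, called the \emph{matching rates} of FCFM.

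\section{Results}\label{sec:results}

\subsection{General case}
Our main result describes the stability region. No assumption is made on the probability space $(\V,\mu)$ or on the kernel $W$.

\begin{theorem}\label{thm:main}
For the general model, the following are equivalent.
\begin{enumerate}
\item[(i)] Some family of weights satisfies $H(\alpha)<\infty$ and $\gamma(\alpha)>0$.
\item[(ii)] Some family of weights satisfies $H(\alpha)<\infty$ and $\kappa(\alpha)>0$.
\item[(iii)] We have $\mu(I)<\mu(\Nb(I))$ for every independent set $I$ with $0<\mu(I)<1$, and
\[
\int_\V\frac{\mu(dx)}{d(x)}<\infty .
\]
\item[(iv)] FCFM is positive recurrent, and $L(\fcfm)<\infty$.
\item[(v)] Some policy is stable.
\end{enumerate}
\end{theorem}

On a finite graph without isolated nodes, the integral in (iii) and all energies are finite, which is why they do not appear in \cite{BMM21}. On an infinite graph, a measure induced by positive weights may be unstable under every policy (Section \ref{sec:sharp}). The next result makes the correspondence quantitative.

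\begin{theorem}\label{thm:quant}
Consider the general model.
\begin{enumerate}
\item If a family of weights satisfies $H(\alpha)<\infty$ and $\kappa(\alpha)>0$, then FCFM is positive recurrent, and under FCFM,
\begin{equation}\label{eq:main}
\frac1N\sum_{n=0}^{N-1}\E Q_n\le4\,\frac{H(\alpha)}{\kappa(\alpha)}\qquad\text{for all }N\ge1 .
\end{equation}
\item If FCFM is positive recurrent, then $H(\alpha^{\fcfm})\le64\,H(\alpha)$ for every family of weights $\alpha$.
\item For every policy $\Phi$ with $L(\Phi)<\infty$, there is a family of weights such that
\[
H(\alpha)\le8L(\Phi)\qquad\text{and}\qquad\kappa(\alpha)\ge\frac1{65\,(L(\Phi)+1)} .
\]
\end{enumerate}
\end{theorem}

Assertions (1) and (3), with Lemma \ref{lem:basic}, give the following bounds at once.

\begin{corollary}\label{cor}
If the general model satisfies the conditions of Theorem \ref{thm:main}, then
\[
\frac18\inf_\alpha H(\alpha)\le L_*\le L(\fcfm)\le8\inf_\alpha\frac{H(\alpha)}{\gamma(\alpha)},
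\]
and $L(\fcfm)\le2080\,(L_*+1)^2$.
\end{corollary}

Thus, if a walk of least energy has spectral gap $\gamma>0$, then FCFM is within a factor $64/\gamma$ of the best anticipating policy, although it uses neither $\mu$, nor $W$, nor the classes of the items.

\subsection{Bipartite case}
Here, for a walk of finite energy, $\gamma(\alpha)>0$ means irreducibility: the only solutions of $Pf=f$ in $L^2(\mu)$ are the constants.

\begin{theorem}\label{thm:bip}
For the bipartite model, properties (i)--(v) of Theorem \ref{thm:main} are equivalent. The assertions of Theorem \ref{thm:quant} hold with $8$ in place of $4$ in (1), with $16$ in place of $64$ in (2), and with $8L(\Phi)+2$ in place of $8L(\Phi)$ in (3).
\end{theorem}

In particular, in every stable finite model of \cite{CKW09,AW12}, the FCFM rates minimize the quadratic form \eqref{eq:trace} within a factor $16$ among all feasible flows. This is the form that underlies the approximations of \cite{FK18,ACG22}. The guarantee concerns its value, and not the individual rates.

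\subsection{Asymmetric case}
Let $\mu(\V)=1$, let $\V$ be the disjoint union of two non-null sets $\V_1$ and $\V_2$, and let $W=0$ on $\V_1^2\cup\V_2^2$. Items arrive as in the general model, but only customers wait. A server takes the oldest compatible customer, if any, and leaves at once in either case. For finite graphs, this is the parallel matching queue of \cite{AKRW18}. Let $Q_n$ be the number of waiting customers. Following the idea of adding self-loops in \cite{BMM21}, set $\hat W=W+\one_{\V_2\times\V_2}$.

\begin{theorem}\label{thm:queue}
For this queue, the following are equivalent.
\begin{enumerate}
\item[(i)] We have $\mu(U)<\mu(\Nb(U))$ for every non-null $U\subset\V_1$, and $1/d$ is integrable on $\V_1$.
\item[(ii)] The queue is positive recurrent, with a finite stationary mean length.
\item[(iii)] The sequence $(Q_n)$ is tight.
\end{enumerate}
Moreover, \eqref{eq:main} holds for every family of weights $\alpha$ for the kernel $\hat W$ with $H(\alpha)<\infty$ and $\kappa(\alpha)>0$.
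\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}

The implication (i)$\implies$(ii) is Lemma \ref{lem:basic}, and (iv)$\implies$(v) is clear. The implication (ii)$\implies$(iv) is assertion (1) of Theorem \ref{thm:quant}, whose proof in Section \ref{sec:p2} does not use the present section. We prove the two remaining implications for the general and bipartite models together.

\subsection*{(v)$\implies$(iii)}
Fix a stable policy. Suppose that $I$ is independent, $0<\mu(I)<1$ and $\mu(I)\ge\mu(\Nb(I))$. Almost surely, an item with class in $I$ is compatible only with items with class in $\Nb(I)$, a set disjoint from $I$. So $Q_n$ is at least the sum of $\one_I-\one_{\Nb(I)}$ over the classes of the items arrived by time $n$. This sum has bounded IID increments with non-negative mean. They are not a.s.\ constant, since $0<\mu(I)<1$ and simultaneous classes are independent. The central limit theorem then contradicts tightness.

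Suppose now that $\mu(1/d)=\infty$. In the bipartite model we may assume that the integral diverges on $\V_1$, and ``item $m$'' will mean customer $m$. Let $X_m$ be the class of item $m$. Fix an integer $k\ge1$ and put
\[
\rho_m=\min\big(K,\lfloor1/(6d(X_m))\rfloor\big),
\]
where the integer $K$ is so large that $\E\lfloor\rho_1/k\rfloor\ge1$. Intervals below are sets of integers. Call $m$ \emph{lonely} if $\rho_m\ge1$ and no item compatible with item $m$ arrives during $[m-\rho_m,m+\rho_m]$. Given $X_m$, on $\{\rho_m\ge1\}$, this has probability at least $1-3\rho_md(X_m)\ge1/2$.

Let $I_m=[m-\rho_m,m+\rho_m-1]$. If $m$ is lonely, then either item $m$ waits throughout the right half of $I_m$, or its partner waits throughout the left half. Denote that half by $J_m$. A time $n$ belongs to at most $2Q_n$ of the $J_m$, since each waiting item is counted at most once for itself and once for its partner.

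Fix $N$ and a residue $j$ modulo $k$, and consider only the indices $m\equiv j$ with $K<m\le N-K$. Let $U_j$ be the union of the $I_m$, and $U'_j$ the union of the $J_m$, over the lonely ones. Both sets lie in $[1,N]$. Extending each maximal interval of $U'_j$ by its own length on both sides covers $U_j$. Hence $|U_j|\le3|U'_j|$.

For $K\le n\le N-2K$, let $Z$ be the number of these indices such that $n\in I_m$, and let $Z'\le Z$ count the lonely ones among them. The indices in $[n+1,n+K]$ already give $\E Z\ge\E\lfloor\rho_1/k\rfloor\ge1$. As $Z$ is a sum of independent indicators, $\E Z^2\le\E Z+(\E Z)^2\le2(\E Z)^2$. Also $\E Z'\ge\E Z/2$. Therefore
\[
\Pp(n\in U_j)=\Pp(Z'>0)\ge\frac{(\E Z')^2}{\E Z^2}\ge\frac18 .
\]
It follows that $\E|U'_j|\ge(N-3K)/24$. Since $\sum_j\one_{U'_j}(n)\le\min(k,2Q_n)$, we obtain
\[
\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\E\min(1,2Q_n/k)\ge\frac1{24}.
\]
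This holds for every $k$. By tightness, the left-hand side tends to $0$ as $k\to\infty$, a contradiction.

\subsection*{(iii)$\implies$(i)}
Assume (iii), so that $d>0$ a.e. We shall use the following consequence.
\begin{quote}
$(*)$ Every independent set satisfies $\mu(I)\le\mu(\Nb(I))$. Equality forces $I$ to be null or, in the bipartite setting, to be $\V_1$ or $\V_2$.
\end{quote}
Indeed, $\V$ is not independent, which settles the general setting. In the bipartite setting, apply (iii) to $I\cap\V_1$ and $I\cap\V_2$, whose neighborhoods are disjoint, and note that each side is the neighborhood of the other.

Write $Df(x,y)=f(x)+f(y)$. The next lemma is the dual form of (iii).

\begin{lemma}\label{lem:dual}
There are constants $\delta>0$ and $C>0$ such that
\[
\delta\,\mu(|f|)\le\mu(f)+C\,\|(Df)^-\|_W
\]
for every bounded $f$, assuming in the bipartite setting that $0$ is a median of $f$ on $\V_1$.
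\end{lemma}

\begin{proof}
Otherwise there are such functions $f_n$ with $\mu(|f_n|)=1$ and $\mu(f_n)+n\|\varepsilon_n\|_W<1/n$, where $\varepsilon_n=(Df_n)^-$. Then $\|\varepsilon_n\|_W\to0$ and
\[
\limsup\mu(f_n^+)\le\tfrac12\le\liminf\mu(f_n^-).
\]
We have $f_n^-(x)\le f_n^+(y)+\varepsilon_n(x,y)$. Averaging over $y$ with density $W(x,y)/d(x)$ gives
\[
f_n^-(x)\le\frac1{d(x)}+\frac1{d(x)}\int W(x,y)\varepsilon_n(x,y)\mu(dy).
\]
By Cauchy--Schwarz, the last term has integral at most $\mu(1/d)^{1/2}\|\varepsilon_n\|_W$. So $g_n=\min(f_n^-,1/d)$ satisfies $\liminf\mu(g_n)\ge1/2$.

Pass to a subsequence along which the bounded sequences
\[
d\cdot g_n,\qquad\one_{\{f_n<0\}},\qquad\one_{\{f_n\le0\}},\qquad\min(f_n^+,K)\quad(K=1,2,\dots)
\]
converge weakly in $L^2(\mu)$, and hence against all integrable functions. Write the limits as $d\cdot g$, $c$, $c'$ and $h_K$. The $h_K$ increase to a function $h$, and
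\[
\mu(h)\le\tfrac12\le\mu(g)<\infty,\qquad 0\le d\cdot g\le c\le c'\le1 .
\]
For all $x$ with $1/d(x)\le K$ and all $y$, we have
\begin{gather*}
g_n(x)\le\one_{\{f_n(x)<0\}}\min(f_n^+(y),K)+\varepsilon_n(x,y),\\
g_n(x)\one_{\{f_n(y)\le0\}}\le\varepsilon_n(x,y).
\end{gather*}
A product $u_n(x)v_n(y)$ of uniformly bounded, weakly convergent sequences converges weakly to the product of the limits, as one checks on product test functions. Letting $n\to\infty$ and then $K\to\infty$, we get
\begin{equation}\label{eq:lim}
g(x)\le c(x)h(y)\quad\text{and}\quad g(x)c'(y)=0\qquad W\text{-a.e.}
\end{equation}

For $t>0$, let $I_t=\{g>t\}$. Since $c'>0$ on $I_t$, the second relation shows that $I_t$ is independent. The first shows that $h>t$ a.e.\ on $\Nb(I_t)$. By $(*)$,
\[
\mu(g)=\int_0^\infty\mu(I_t)\,dt\le\int_0^\infty\mu(\Nb(I_t))\,dt\le\mu(h)\le\mu(g).
\]
So $I_t$ gives equality in $(*)$ for a.e.\ $t$. In the general setting this forces $g=0$, a contradiction.

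In the bipartite setting, it forces $g=\lambda\one_{\V_i}$ for some $\lambda>0$ and some $i$, and $h=\lambda$ on the other side. If $i=1$, then \eqref{eq:lim} gives $c=1$ on $\V_1$. If $i=2$, it gives $c'=0$ on $\V_1$. But the assumption on the medians implies $\mu(c\one_{\V_1})\le1/2\le\mu(c'\one_{\V_1})$, so both cases are impossible.
\end{proof}

Since $d\le1$, Lemma \ref{lem:dual} applied to $-f$ gives
\[
\mu\big((1-\delta d)f\big)\le C\,\|(Df)^+\|_W .
\]
This holds for all bounded $f$ in both settings, because in the bipartite one neither side changes when a multiple of $\one_{\V_1}-\one_{\V_2}$ is added to $f$. Hence $Df\mapsto2\mu((1-\delta d)f)$ is a well-defined linear form on a subspace of $L^2_W$, dominated by the sublinear function $F\mapsto2C\|F^+\|_W$. By the Hahn--Banach theorem, it has a dominated extension to $L^2_W$. This extension is continuous and positive, so it is represented by some $q\ge0$ in $L^2_W$. As $Df$ is symmetric, we may replace $q$ by its symmetrization. Then $\int W(x,y)q(x,y)\mu(dy)=1-\delta d(x)$ a.e., so
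\[
\alpha=(q+\delta)W
\]
is a family of weights of finite energy.

Finally, let $f\in\mathcal L$ satisfy $Pf=-f$. Then $\iint\alpha(Df)^2=0$, and so $Df=0$ $W$-a.e. The sets $\{f>0\}$ and $\{f<0\}$ are thus independent, and each contains the neighborhood of the other. Both therefore give equality in $(*)$. In the bipartite setting neither can be a whole side, since $f\in\mathcal L$. So $f=0$, and $\gamma(\alpha)>0$.\qed

\section{Proof of Theorem \ref{thm:quant}}\label{sec:p2}

Except for Section \ref{ss:gen}, this section applies to both models.

\subsection{A test item behind a queue}\label{ss:test}
Let $\nu=\mu$ in the general setting and $\nu=\mu|_{\V_2}$ in the bipartite one. Fix a finite word $w$ of classes with positive degrees, and a function $e:\V\to[0,1]$. In the bipartite setting, the letters of $w$ lie in $\V_1$ and $e=\one_{\V_1}$.

Consider the following experiment. A stream of items, with IID classes $Y_1,Y_2,\dots$ of law $\nu$, is presented to $w$, and compatibilities are drawn according to $W$. Each item deletes the first remaining letter compatible with it. If there is none, we say that it \emph{passes}. Let $w_n$ be the word left just before $Y_n$, and set
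\begin{gather*}
a_n(y)=1-\prod_{z\text{ letter of }w_n}\big(1-W(z,y)\big),\\
b_n(x)=e(x)\prod_{j<n,\ Y_j\text{ passes}}\big(1-W(x,Y_j)\big),\\
r(x,y)=\sum_{n\ge1}\E\big[b_n(x)(1-a_n(y))\big].
\end{gather*}
To interpret these, append to $w$, with probability $e(x)$, a test item of class $x$. Then $\E b_n(x)$ is the probability that the test item is present when $Y_n$ arrives. The density of the class of the item that deletes it is $W(x,\cdot)r(x,\cdot)$.

\begin{lemma}\label{lem:key}
We have
\begin{equation}\label{eq:count}
\sum_n\E\mu(a_n)=|w|,\qquad\sum_n\E b_n(x)\le\frac{|w|+1}{d(x)} .
\end{equation}
Moreover, for every family of weights $\alpha$,
\begin{equation}\label{eq:key}
\|r\|_W^2\le2\sum_n\E\,\Gamma_\alpha(a_n,b_n).
\end{equation}
\end{lemma}

\begin{proof}
Given the past, $Y_n$ deletes a letter with probability $\mu(a_n)$, and all letters are eventually deleted. Among the first $|w|+1$ items compatible with the test item, at least one passes. These two facts give \eqref{eq:count}.

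For \eqref{eq:key}, let the stream arrive at the times $T_1<T_2<\cdots$ of an independent Poisson process of rate $1$, with $T_0=0$. Set $\tilde a_t=a_n$ and $\tilde b_t=b_n$ for $T_{n-1}<t\le T_n$. The expected sum over $n$ of a non-negative function of $(a_n,b_n)$ equals the expected integral over $t$ of the same function of $(\tilde a_t,\tilde b_t)$.

Let $\mathcal G$ be the $\sigma$-field generated by the whole continuous-time path of the remaining word. The process $\tilde a$ is $\mathcal G$-measurable. While the word stays fixed, deleting items and passing items form independent Poisson processes, and the passing ones do not act on the word. So, given $\mathcal G$, the passing items form a Poisson process of intensity $(1-\tilde a_t(y))\nu(dy)dt$.

Fix $x$, and let $\beta_t=\E[\tilde b_t(x)\mid\mathcal G]$. The exponential formula for Poisson processes gives
\[
\beta_t=e(x)\exp\Big(-\int_0^t\lambda_s\,ds\Big),\qquad
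\lambda_s=\int W(x,y)(1-\tilde a_s(y))\mu(dy).
\]
In particular, $\int_0^t\beta_s\lambda_s\,ds=e(x)-\beta_t\le1-\beta_t$. By Jensen's inequality,
\[
r(x,y)^2\le\E\Big(\int_0^\infty\beta_t(1-\tilde a_t(y))\,dt\Big)^2
\le2\,\E\int_0^\infty\beta_t\int_0^t\beta_s(1-\tilde a_s(y))\,ds\,dt .
\]
Integrating against $W(x,y)\mu(dy)$, we obtain
\[
\int W(x,y)r(x,y)^2\mu(dy)\le2\,\E\int_0^\infty\beta_t(1-\beta_t)\,dt .
\]
Now, for any class $z$,
\[
\beta_t(1-\beta_t)\le\min(\beta_t,1-\beta_t)\le\beta_t(1-\tilde a_t(z))+(1-\beta_t)\tilde a_t(z).
\]
Since $\tilde a_t(z)$ is $\mathcal G$-measurable, the expectation of the right-hand side is unchanged when $\beta_t$ is replaced by $\tilde b_t(x)$. Integrating against $\alpha(x,z)\mu(dz)\mu(dx)$ gives \eqref{eq:key}.
\end{proof}

We now take $N$ such experiments, indexed by $m=1,\dots,N$. The data $(w^m,e^m)$ may be random, provided that they are independent of the stream of experiment $m$ and that $|w^m|\le N$. Write $a^m_n$, $b^m_n$ and $r_m$ for the corresponding functions, the expectation in $r_m$ being also over $(w^m,e^m)$. Put
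\[
A=\sum_{m,n}\E\mu(a^m_n),\qquad B=\sum_{m,n}\E\mu(b^m_n),\qquad
G=\sum_{m,n}\E\,\Gamma_\alpha(a^m_n,b^m_n).
\]

\begin{lemma}\label{lem:sum}
If $H(\alpha)<\infty$ and $A\le B$, then
\[
\sum_m\|r_m\|_W^2\le2G\qquad\text{and}\qquad G\le8NH(\alpha).
\]
In the bipartite setting, $G\le4NH(\alpha)$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:key} and Jensen's inequality. By \eqref{eq:count} and Lemma \ref{lem:basic}, $A$ and $B$ are finite. With $X=\sum_{m,n}\E\langle b^m_n,Pa^m_n\rangle$, we have
\[
G=A+B-2X\le2(B-X)=2\sum_m\iint\alpha\,r_m .
\]
By Cauchy--Schwarz,
\[
G\le2\sqrt{H(\alpha)}\sum_m\|r_m\|_W\le2\sqrt{2NH(\alpha)G},
\]
and so $G\le8NH(\alpha)$. In the bipartite setting, $r_m$ vanishes outside $\V_1\times\V_2$. This set carries half of the energy, so $H(\alpha)$ can be replaced by $H(\alpha)/2$.
\end{proof}

\subsection{Queue length and energy of FCFM}\label{ss:gen}
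Consider the general model under FCFM, and let $H(\alpha)<\infty$, so that $d>0$ a.e. Let $w^m$ be the word of the items waiting after time $m-1$. Take as stream the items arriving at times $m+1,m+2,\dots$, and set $e^m=1-a^m_1$.

If item $m$ has class $x$, it joins the queue with probability $e^m(x)$. From then on it behaves as the test item, because the letters of $w^m$ have priority over it, and it has priority over all later items. Thus $\sum_n\E\mu(b^m_n)$ is the mean waiting time of item $m$. Also, $Wr_m$ is the joint density of the classes of item $m$ and of its partner, on the event that the partner arrives later.

By \eqref{eq:count}, $A=\sum_{n=0}^{N-1}\E Q_n$. This is at most the mean total waiting time of the first $N$ items, which is $B$. Moreover, $a^m_n+b^m_n\le a^m_1+e^m=1$. The definition of $\kappa$ and Lemma \ref{lem:sum} now give
\[
2\kappa(\alpha)A\le\kappa(\alpha)(A+B)\le G\le8NH(\alpha),
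\]
which proves \eqref{eq:main}.

Next, we have
\begin{equation}\label{eq:rates}
\alpha_N(x,y)\le\frac{W(x,y)}N\sum_{m=1}^N\big(r_m(x,y)+r_m(y,x)\big).
\end{equation}
Hence $\|\alpha_N/W\|_W^2\le\frac4N\sum_m\|r_m\|_W^2\le64H(\alpha)$. If FCFM is positive recurrent, it follows that $\iint F\alpha^{\fcfm}\le8\sqrt{H(\alpha)}\,\|F\|_W$ for all bounded $F$. Taking $F=\min(\alpha^{\fcfm}/W,K)$ and letting $K\to\infty$ proves assertion (2).

\subsection{Positive recurrence}\label{ss:rec}
The following lemma completes the proof of assertion (1).

\begin{lemma}\label{lem:rec}
Suppose that $\mu(1/d)<\infty$ and that, for some $\ell<\infty$, FCFM satisfies $\sum_{n<N}\E Q_n\le\ell N$ for all $N$. Then FCFM is positive recurrent.
\end{lemma}

\begin{proof}
Let $Q^\delta_n$ count the waiting items of degree less than $\delta$. As in \eqref{eq:count}, an item of class $x$ arriving at time $m$ has a conditional mean waiting time of at most $(Q_{m-1}+1)/d(x)$. So, for $\delta\in(0,1)$ small enough,
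\[
\frac1N\sum_{n<N}\E Q^\delta_n\le(\ell+1)\int_{\{d<\delta\}}\frac{\mu(dx)}{d(x)}\le\frac14 .
\]
Fix an integer $K\ge4\ell$. By Markov's inequality, $\sum_{n<N}\Pp(Q_n\le K,\,Q^\delta_n=0)\ge N/2$. From such a state, the system empties within $K$ steps with probability at least $\delta^K$. Indeed, it suffices that each incoming item be compatible with the oldest waiting item (of the opposite side, in the bipartite model). Therefore
\[
\sum_{n<N+K}\Pp(Q_n=0)\ge\frac{\delta^KN}{2(K+1)} .
\]
By the elementary renewal theorem, the mean return time to the empty word is finite.
\end{proof}

\subsection{From a policy to a random walk}\label{ss:low}
We prove assertion (3). Let $L=L(\Phi)$, and let $N\to\infty$ along a subsequence that achieves the lower limit.

Split the ordered matched pairs according to the difference $k\in\mathbb Z$ of their arrival times, and write accordingly $\alpha_N=W\sum_kz_k$. For two given times, the ordered pairs of distinct compatible items arriving at these times have density at most $W$. Thus $0\le z_k\le1$, and $z_0=0$ in the general model. Assigning each product $z_kz_l$ to the index of larger modulus, we get
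\[
\Big(\sum_kz_k\Big)^2\le\sum_kz_k\big(2\,\#\{l:|l|<|k|\}+\#\{l:|l|=|k|\}\big)=z_0+4\sum_k|k|z_k .
\]
A pair with difference $k$ contributes $|k|$ to $\sum_{n\le N}Q_n$, and it is counted in two orders. Hence
\[
\|\alpha_N/W\|_W^2\le\iint Wz_0+\frac8N\sum_{n=1}^N\E Q_n ,
\]
where $\iint Wz_0\le2$ in the bipartite model. Along a further subsequence, $\alpha_N/W$ converges weakly in $L^2_W$. Call the limit $\alpha/W$. Then $H(\alpha)\le8L$ in the general model, and $H(\alpha)\le8L+2$ in the bipartite one.

We have $\int\alpha_N(x,y)\mu(dy)\le1$ a.e.\ and $\iint\alpha_N=\mu(\V)-\E Q_N/N$. The queue grows by at most $2$ per step, so $Q_N^2\le4\sum_{n\le N}Q_n$, and $\E Q_N/N\to0$. Thus $\alpha$ is a family of weights.

It remains to bound $\kappa(\alpha)$. Take $(a,b)$ as in its definition, and let $\theta=\mu(a+b)$. Given the input and the matching, give each item of class $x$ an independent sign, equal to $1$ with probability $a(x)$, to $-1$ with probability $b(x)$, and to $0$ otherwise. For two items of classes $x$ and $y$, the mean absolute value of the sum of their signs is
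\begin{equation}\label{eq:phi}
\varphi(x,y)=(a+b)(x)+(a+b)(y)-2a(x)b(y)-2b(x)a(y),
\end{equation}
and $\iint\alpha\varphi=2\Gamma_\alpha(a,b)$.

Let $S_t$ be the sum of the signs that arrive in a window of $t$ times $j+1,\dots,j+t$. All but at most $Q_j+Q_{j+t}$ items of this window are matched inside it, and a given pair lies in at most $t$ windows. Summing over $0\le j\le N-t$ gives
\[
(N-t+1)\,\E|S_t|\le\frac{tN}2\iint\alpha_N\varphi+2\sum_{n=1}^N\E Q_n .
\]
In the limit,
\begin{equation}\label{eq:window}
\E|S_t|\le t\,\Gamma_\alpha(a,b)+2L .
\end{equation}

On the other hand, $S_t$ is a sum of $t$ IID variables with values in $\{-1,0,1\}$. Each is non-zero with probability $p=\theta$ in the general model, and $p=\theta-2\mu(a)\mu(b)\ge\theta/2$ in the bipartite one. If $u$ is their mean, then $v:=\E S_t^2=tp+t(t-1)u^2$, and
\begin{align*}
\E S_t^4&=tp+t(t-1)\big[4u^2+3p^2+6(t-2)pu^2+(t-2)(t-3)u^4\big]\\
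&\le4v+3v^2 .
\end{align*}
By H\"older's inequality, $\E|S_t|\ge v^{3/2}(\E S_t^4)^{-1/2}\ge\sqrt v/2$ whenever $v\ge4$. Take $\ell=L+1$ and $t=\lceil64\ell^2/p\rceil$. Then $\E|S_t|\ge4\ell$ and $t\theta\le2tp\le130\ell^2$. So \eqref{eq:window} gives $\Gamma_\alpha(a,b)/\theta\ge1/(65\ell)$, as required.\qed

\section{Proof of Theorem \ref{thm:bip}}\label{sec:p3}

In view of Sections \ref{sec:p1}, \ref{ss:rec} and \ref{ss:low}, only the counterpart of Section \ref{ss:gen} is missing. Let $H(\alpha)<\infty$.

\subsection{Energy of FCFM}
Under FCFM, customer $m$ and server $n$ are matched if and only if they are compatible, customer $m$ is not matched to a server of index less than $n$, and server $n$ is not matched to a customer of index less than $m$. By induction, this rule determines the pairs in any rectangle $[1,m]\times[1,n]$ from the compatibilities in that rectangle. The same rule holds if the servers, in turn, take the first compatible customer still available. So the two procedures give the same matching, as is well known \cite{AW12,ABMW18}.

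Apply Section \ref{ss:test} with $w^m$ the word of customers $1,\dots,m-1$, and with the whole sequence of servers as stream. The test item is customer $m$. By \eqref{eq:count}, $A=N(N-1)/2$. The number $B$ is the mean sum of the indices of the partners of customers $1,\dots,N$. These indices are distinct, so $B\ge N(N+1)/2\ge A$. Lemma \ref{lem:sum} therefore gives $G\le4NH(\alpha)$.

Inequality \eqref{eq:rates} still holds, and its two terms now have disjoint supports. Hence $\|\alpha_N/W\|_W^2\le4G/N\le16H(\alpha)$, and assertion (2) follows as before.

\subsection{Queue length of FCFM}
Assume $\kappa=\kappa(\alpha)>0$, and set $\theta_{m,n}=\mu(a^m_n+b^m_n)\in[0,2]$. For $a$ carried by $\V_2$ and $b$ by $\V_1$, we have $\Gamma_\alpha(a,b)=\Gamma_\alpha(\one_{\V_2}-a,\one_{\V_1}-b)$. Consequently,
\begin{equation}\label{eq:cheeger}
\Gamma_\alpha(a^m_n,b^m_n)\ge\kappa\min(\theta_{m,n},2-\theta_{m,n}).
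\end{equation}

Let $\mathcal C_{m,n}$ be the set of customers of index less than $m$ that are not matched to a server of index less than $n$. Symmetrically, let $\mathcal S_{m,n}$ be the set of servers of index less than $n$ that are not matched to a customer of index less than $m$. These are the remaining letters and the passing items that define $a^m_n$ and $b^m_n$. The set $\mathcal C_{m,n}$ grows with $m$ and shrinks with $n$, while $\mathcal S_{m,n}$ does the opposite. So $\theta_{m,n}$ is non-decreasing in $m$ and non-increasing in $n$.

We have $Q_{k-1}=2|\mathcal C_{k,k}|=2|\mathcal S_{k,k}|$. Counting customers if $\theta_{k,k}\le1$, and servers otherwise, monotonicity gives
\[
\frac{Q_{k-1}}2\le\sum_{m<k}\one_{\{m\in\mathcal C_{k,k},\ \theta_{m,k}\le1\}}
+\sum_{n<k}\one_{\{n\in\mathcal S_{k,k},\ \theta_{k,n}>1\}} .
\]
Let $\mathcal F_{m,n}$ be generated by the classes and mutual compatibilities of the customers of index less than $m$ and the servers of index less than $n$. Then $\theta_{m,n}$ is $\mathcal F_{m,n}$-measurable, and for $m,n<k$,
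\begin{align*}
\Pp(m\in\mathcal C_{k,k}\mid\mathcal F_{m,k})&=\mu(b^m_k)\le\theta_{m,k},\\
\Pp(n\in\mathcal S_{k,k}\mid\mathcal F_{k,n})&=1-\mu(a^k_n)\le2-\theta_{k,n}.
\end{align*}
Take expectations and sum over $k\le N$. Each pair of indices appears at most once, so \eqref{eq:cheeger} yields
\[
\sum_{k=1}^N\E Q_{k-1}\le2\sum_{m,n\le N}\E\min(\theta_{m,n},2-\theta_{m,n})
\le\frac{2G}\kappa\le\frac{8NH(\alpha)}\kappa .
\]
This completes the proof.\qed

\section{Proof of Theorem \ref{thm:queue}}\label{sec:p4}

The independent sets of $\hat W$ are the subsets of $\V_1$. Its degree equals $d$ on $\V_1$, and is at least $\mu(\V_2)$ on $\V_2$. So (i) is exactly condition (iii) of Theorem \ref{thm:main} for $\hat W$.

The implication (ii)$\implies$(iii) is clear. Assume (iii), and match the servers that leave alone in consecutive pairs. This defines a policy for the general model with kernel $\hat W$, whose queue length is at most $Q_n+1$. Theorem \ref{thm:main} then gives (i).

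Under (i), Theorem \ref{thm:main} provides weights for $\hat W$ with $H(\alpha)<\infty$ and $\kappa(\alpha)>0$. For any such $\alpha$, repeat Section \ref{ss:gen} with the kernel $\hat W$, with $w^m$ the word of the waiting customers, and with $e^m=\one_{\V_1}$. Again $A=\sum_{n<N}\E Q_n$, and $B\ge A$ is the mean total waiting time of the first $N$ items. Also $a^m_n+b^m_n\le1$, since the two functions have disjoint supports. So \eqref{eq:main} holds. The proof of Lemma \ref{lem:rec} applies without change, and gives (ii).\qed

\section{About the sharpness of the results}\label{sec:sharp}

All the examples below concern the general model.

\subsection{Hall's condition is not sufficient}
Take the path $0,1,2,\dots$ with a self-loop at $0$. Put a positive weight on the loop, and positive, non-increasing, summable weights $\omega_k$ on the edges $\{k,k+1\}$. Let $\mu(k)$ be proportional to the total weight at $k$. The strict Hall condition holds for the same reason as on finite graphs: the edges touching a non-empty independent set form a proper subset of those touching its neighborhood. For $k\ge2$, the ratio $\mu(k)/d(k)$ is within a constant factor of $\omega_{k-1}/\omega_{k-2}$. So the model can be stabilized if and only if
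\[
\sum_k\frac{\omega_{k+1}}{\omega_k}<\infty .
\]
No policy is stable for $\omega_k=1/k!$, whereas FCFM is stable for $\omega_k=1/(k!)^2$.

Likewise, let $W(x,y)=xy$ on $(0,1]$, so that $x$ is the probability that an item accepts a given partner. All independent sets are null, and the model can be stabilized if and only if $\int x^{-1}\mu(dx)<\infty$.

\subsection{Finite graphs and regular kernels}
Consider a finite connected non-bipartite multigraph, with weights $\omega_{i,j}\ge\varepsilon$ on all edges. Given $(a,b)$, assign independent signs $\sigma_i$ to the nodes as in Section \ref{ss:low}. Unless all signs vanish, either $\sigma_i+\sigma_j\ne0$ on some edge with $i\ne j$, or $\sigma_i\neq0$ at some self-loop. Since $\varphi(i,i)\ge\E|\sigma_i|$ in \eqref{eq:phi}, we get
\[
\Gamma_\alpha(a,b)\ge\frac\varepsilon2\,\Pp(\sigma\not\equiv0)\ge\frac\varepsilon2\,\mu(a+b).
\]
By \eqref{eq:trace} and Theorem \ref{thm:quant}, $L(\fcfm)\le8|\V|/\varepsilon$. This is a bound of the kind known for other policies.

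The general bound can be far smaller. Suppose that the degree is a constant $d>0$, and that the simple random walk $\alpha=W/d$ has spectral gap $\gamma>0$. Its energy is $1/d$, which is minimal by Lemma \ref{lem:basic}. Corollary \ref{cor} gives
\[
\frac1{8d}\le L_*\le L(\fcfm)\le\frac8{\gamma d}.
\]
For uniform arrivals on a $\Delta$-regular graph with $n$ nodes and $\gamma$ bounded below, both queue lengths are thus of order $n/\Delta$, whereas $|\V|/\varepsilon\ge n^2$. For a constant kernel we have $\gamma=1$, and we recover the order of magnitude found in \cite{AAGK17}.

\subsection{The product of the two parameters}
By assertion (3) of Theorem \ref{thm:quant}, a policy with mean queue length $L$ yields a walk for which both $H$ and $1/\kappa$ are $O(L+1)$. Our last example shows that FCFM can really pay their product.

\begin{proposition}\label{prop:sharp}
For every $k\ge1$, there is a model on a multigraph with $k+2$ nodes such that
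\[
L_*\le2k+1\qquad\text{and}\qquad L(\fcfm)\ge\frac{k(k+1)}8-1 .
\]
\end{proposition}

\begin{proof}
Take a star with center $0$ and leaves $1,\dots,k+1$, with a self-loop at every node except $k+1$. With $M=2k^2+3k$, set
\[
\mu(0)=\frac{k^2+k}M,\qquad\mu(k+1)=\frac{k^2}M,\qquad\mu(i)=\frac2M\quad(1\le i\le k).
\]
Call the classes $1,\dots,k$ \emph{light}. Consider the following policy. Items of each light class are matched in consecutive pairs. An incoming item of class $0$ takes a waiting item of class $k+1$ if there is one. The other items of class $0$ are matched in consecutive pairs. The queue of class $k+1$ has a geometric stationary law of ratio $k/(k+1)$ and mean $k$, and every other class has at most one waiting item. So $L_*\le2k+1$, and FCFM is positive recurrent by Theorem \ref{thm:main}.

Under FCFM, class $k+1$ uses items of class $0$ at rate $k^2/M$, which leaves a rate of at most $k/M$ for the light classes. Light items arrive at rate $2k/M$. So pairs of two light items are formed at rate at least $k/(2M)$.

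Every arrival of class $0$ removes the oldest waiting item. A light item that finds $Q$ items therefore leaves no later than the $(Q+1)$-th next arrival of class $0$. The mean number of arrivals of its own class before then is $2(Q+1)/(k^2+k)$. This bounds the probability that it is the earlier member of a light pair. Hence
\[
\frac k{2M}\le\frac{2k}M\cdot\frac{2\,(L(\fcfm)+1)}{k^2+k},
\]
which is the claimed bound.
\end{proof}

In particular, the right-hand side of \eqref{eq:main} cannot be replaced by a constant multiple of $H(\alpha)+1/\kappa(\alpha)$, and the exponent $2$ in Corollary \ref{cor} cannot be lowered.

\end{document}
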